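\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ub}{\overline{U}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Bregman Splitting Methods for General Kernels\\ and Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
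\maketitle

\begin{abstract}
In this paper, we prove the convergence of the Bregman double-backward, Douglas-Rachford and Peaceman-Rachford methods for maximal monotone operators and for every Legendre kernel whose conjugate has an open domain. The step sizes tend to zero and are found by backtracking. The operators satisfy the usual constraint qualification, and the last two methods need a domain condition on one and on both operators, respectively. The averages of the iterates approach the solution set. If there is an interior solution, or if the kernel is a Bregman function such as the entropy, then the iterates themselves converge for convex minimization. They converge for all monotone operators if $o(\log N)$ restarts are made in $N$ iterations. We then determine when Passty's theorem, that the averages converge to a single solution without restarts, extends to Bregman distances. For problems with an interior solution it holds for every kernel in dimension at most four. It fails in dimension five, for the entropy and a bilinear game.
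\end{abstract}

\section{Introduction}

We consider the monotone inclusion problem
\be\label{prob}
\mbox{Find } x,\ \mbox{s.t. } 0\in T(x):=A(x)+B(x)+N_{\Ub}(x).
\ee
Here $A$ and $B$ are set-valued maximal monotone operators on $\br^n$, $U$ is the interior of the domain of a Legendre function $h$, and $N_{\Ub}$ is the normal cone operator of its closure. We write $S:=T^{-1}(0)$.

Ma, Xiao and Zhao \cite{MXZ} studied three methods that access $A$ and $B$ through Bregman resolvents $J^h_{\gamma A}:=(\nabla h+\gamma A)^{-1}\circ\nabla h$. The first is the Bregman double-backward method (BDBM):
\be\label{BDBM}
x^k:=J^h_{\gamma_kB}(z^k),\qquad y^k:=J^h_{\gamma_kA}(x^k),\qquad z^{k+1}:=y^k.
\ee
The other two, which they introduced, have the form
\begin{subequations}\label{BDRS}
\begin{align}
x^k&:=J^h_{\gamma_kB}(z^k),\qquad w^k:=\nabla h^*\big(2\nabla h(x^k)-\nabla h(z^k)\big),\qquad y^k:=J^h_{\gamma_kA}(w^k),\\
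z^{k+1}&:=\nabla h^*\big(\nabla h(z^k)+\lambda(\nabla h(y^k)-\nabla h(x^k))\big).
\end{align}
\end{subequations}
The choice $\lambda=1$ gives Bregman Douglas-Rachford splitting (BDRS), and $\lambda=2$ gives Bregman Peaceman-Rachford splitting (BPRS). We set $\lambda=1$ for BDBM. For all three methods we take $z^0\in U$ and write
\[
\zeta^k:=\nabla h(z^k),\qquad \sigma_k:=\lambda\gamma_k,\qquad t_k:=\sum_{j<k}\sigma_j,\qquad \bar z^k:=\frac1{t_k}\sum_{j<k}\sigma_jz^j.
\]

The Euclidean case $h=\frac12\|\cdot\|^2$ is classical \cite{LM,Passty}. In particular, Passty \cite{Passty} proved that the weighted averages of the double-backward iterates converge to a solution if $A+B$ is maximal monotone, $S\ne\emptyset$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

Much less is known for other kernels. The nonsmooth results in \cite[Theorems A.2 and B.1]{MXZ} use diminishing step sizes and bound the best objective value. They require a strongly convex kernel and two subdifferentials that are defined and bounded on all of $U$. Convergence for general operators and kernels was left open there. Ma has since found a periodic orbit of BDRS for two normal cone operators (see \cite{Lemley}), so BDRS needs some restriction whatever the step sizes are.

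{\bf Our contributions.} We treat general operators and kernels with diminishing step sizes. The standing assumptions are listed in Section \ref{sec:prelim}.
\begin{enumerate}[(i)]
\item We give a backtracking rule under which the three methods are well defined and $\mathrm{dist}(\bar z^k,S)\to0$ (Theorems \ref{thm:back} and \ref{thm:erg}). We do not assume strong convexity, Lipschitz continuity, bounded operators or a common zero. BDBM needs no domain condition, and BDRS needs one only for $B$.
\item We prove that the iterates $z^k$ converge for convex minimization, and that rare restarts make them converge for all maximal monotone operators (Theorems \ref{thm:cvx} and \ref{thm:restart}). For kernels such as the entropy, this includes solutions on the boundary.
\item We show that, when there is an interior solution, the long-run behavior without restarts is governed by a Hamiltonian system whose coupling matrix is constant, even though $A$ and $B$ are nonlinear and set-valued (Theorem \ref{thm:ham}). Together with Minkowski's inequality for mixed areas, this gives Passty's theorem for every kernel when $n\le4$ (Theorem \ref{thm:four}).
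\item We show that the bound $n\le4$ is sharp. For $n=5$ the averages can diverge for an entropy kernel, a bilinear game and $\gamma_k=(k+1)^{-2/3}$ (Theorem \ref{thm:five}).
\end{enumerate}

{\bf Organization.} Section \ref{sec:prelim} contains the assumptions and reviews earlier work. Section \ref{sec:steps} treats the step sizes, and Section \ref{sec:conv} proves the results that hold in every dimension. Section \ref{sec:passty} is devoted to Passty's theorem. We apply the results to optimal transport in Section \ref{sec:OT} and conclude in Section \ref{sec:concl}. Three technical proofs are in the appendix.

\section{Preliminaries and Existing Convergence Results}\label{sec:prelim}

\subsection{Kernels}

\begin{definition}
A kernel is a closed proper convex function $h$ that is essentially smooth and strictly convex on $U:=\mathrm{int}\dom h$, and for which $U^*:=\dom h^*$ is open. Its Bregman distance is $D_h(p,q):=h(p)-h(q)-\ip{\nabla h(q)}{p-q}$.
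\end{definition}

The map $\nabla h:U\to U^*$ is a homeomorphism with inverse $\nabla h^*$ \cite[Section 26]{Rock}. For $u\in\br^n$ we define
\[
\Phi_u(\zeta):=h^*(\zeta)-\ip u\zeta .
\]
This function is convex in $\zeta$ and affine in $u$. For $u\in\dom h$ and $p,q\in U$ we have
\be\label{DPhi}
D_h(u,q)=h(u)+\Phi_u(\nabla h(q)),\qquad D_h(p,q)=\Phi_p(\nabla h(q))-\Phi_p(\nabla h(p)).
\ee
In particular $\Phi_u\ge-h(u)$. If $u\in U$, then $\Phi_u$ is coercive and its sublevel sets are compact subsets of $U^*$. Hence the sublevel sets of $D_h(u,\cdot)$ are compact subsets of $U$. This is the usual reason for requiring $U^*$ to be open \cite{BB}.

\begin{definition}[cf.\ \cite{CL}]
A kernel is a Bregman function if it is finite, continuous and strictly convex on $\Ub$ and, for every $u\in\Ub$, the function $D_h(u,\cdot)$ has bounded sublevel sets and $D_h(u,q)\to0$ as $q\to u$.
\end{definition}

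\begin{example}
Positive definite quadratics and the Boltzmann-Shannon entropy $\sum_ix_i(\log x_i-1)$ are Bregman functions. Burg's entropy, $-\log\det$, the von Neumann entropy and all Legendre functions with bounded domain are kernels.
\end{example}

We call a compact set $K$ \emph{regular} if $K\subset U$, or if $K\subset\Ub$ and $h$ is a Bregman function. Convexity gives $D_h(p,q)\ge h(p)+h(q)-2h(\frac{p+q}2)$. So for regular $K$ and $\delta>0$,
\be\label{modulus}
\inf\{D_h(p,q)\mid p\in K,\ q\in K\cap U,\ \|p-q\|\ge\delta\}>0.
\ee
Moreover $D_h(p,q)\to0$ as $q\to p\in K$.

\subsection{Assumptions}

We use the following facts about maximal monotone operators on $\br^n$ \cite[Chapter 12]{RW}. The closure of the domain is convex, and its relative interior lies in the domain. The operator is locally bounded in the interior of its domain and has unbounded values at all other points of its domain. A sum of two such operators is maximal monotone if the relative interiors of their domains meet.

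The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $h$ is a kernel, and there is a point $u_0\in U\cap\ri\dom A\cap\ri\dom B$.
\item For BDRS, $U\subset\dom B$. For BPRS, $U\subset\dom A\cap\dom B$.
\item At least one of the following holds:
\begin{enumerate}[(a)]
\item $S\cap U\ne\emptyset$;
\item $S\neq\emptyset$ and $h$ is a Bregman function;
\item $S$ is nonempty and bounded.
\end{enumerate}
\end{enumerate}
\end{assumption}

We fix $v_0\in T(u_0)$. By (i), $T$ is maximal monotone. Consequently
\be\label{minty}
\ip v{z-u}\le0\ \mbox{ for all }(u,v)\in\gra T\quad\Longrightarrow\quad z\in S.
\ee

\subsection{Existing Convergence Results}

The Bregman resolvent of a monotone operator was introduced by Eckstein \cite{Eck}. Products of such resolvents are well understood when the operators have a common zero \cite{Reich,BB,BBC}. As noted in \cite{MXZ}, this excludes optimal transport. For solutions on the boundary, the classical analysis of the Bregman proximal point method assumes that the operator is paramonotone \cite{SS}.

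Other Bregman splitting methods are known to converge, but they use more structure. The forward-backward method of B\`ui and Combettes \cite{BC} needs a single-valued operator that satisfies an inequality relative to $h$. The Bregman ADMM of Wang and Banerjee \cite{WB} needs a strongly convex kernel. The method of Combettes and Nguyen \cite{CN} needs additional Bregman projections in a primal-dual space. Hou and Toh \cite{HT} give a convergent Bregman ADMM for optimal transport.

For BDRS on matrix scaling problems, Lemley \cite{Lemley} proves convergence when there are two rows or two columns, or when the cross-ratios are small. He also constructs attracting cycles. We know of no earlier result that decides whether Passty's theorem holds for Bregman distances.

\section{Step Sizes}\label{sec:steps}

\subsection{An Inequality Common to the Three Methods}

Let $b^k\in B(x^k)$ and $a^k\in A(y^k)$ be the elements produced by the two resolvents. In all three methods,
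\[
\zeta^{k+1}=\zeta^k-\sigma_k(a^k+b^k).
\]
We attach two computable numbers to each step:
\[
d_k:=\|x^k-z^k\|+\|y^k-z^k\|,\qquad E_k:=h^*(\zeta^k)-h^*(\zeta^{k+1})-\sigma_k\big(\ip{b^k}{x^k}+\ip{a^k}{y^k}\big).
\]
When we discuss a single step, we drop the index and write $z^+$ for $z^{k+1}$. Expanding with \eqref{DPhi} gives
\be\label{Eforms}
E=\begin{cases}
D_h(x,z)+D_h(y,x)&\mbox{for BDBM},\\
D_h(x,z)+D_h(y,x)-D_h(y,z^+)&\mbox{for BDRS},\\
D_h(x,z)-D_h(x,w)+D_h(y,w)-D_h(y,z^+)&\mbox{for BPRS}.
\end{cases}
\ee
The definition of $E$ says that, for every $u\in\br^n$,
\be\label{identity}
\Phi_u(\zeta^+)-\Phi_u(\zeta)=-E-\sigma\big(\ip b{x-u}+\ip a{y-u}\big).
\ee
The next lemma is a Bregman form of the basic estimate in \cite{Passty}.

\begin{lemma}\label{lem:key}
For every $(u,v)\in\gra T$ there is $L>0$ such that every step satisfies
\be\label{key}
\Phi_u(\zeta^+)-\Phi_u(\zeta)+\sigma\ip v{z-u}\le L\sigma d-E.
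\ee
\end{lemma}

\begin{proof}
Write $v=\bar a+\bar b+\bar n$ with $\bar a\in A(u)$, $\bar b\in B(u)$ and $\bar n\in N_{\Ub}(u)$. Take $L>\max\{\|\bar a\|,\|\bar b\|\}$. Monotonicity and $\ip{\bar n}{z-u}\le0$ give
\be\label{mono}
\ip b{x-u}+\ip a{y-u}\ge\ip{\bar b}{x-u}+\ip{\bar a}{y-u}\ge\ip v{z-u}-Ld.
\ee
Insert this in \eqref{identity}.
\end{proof}

\begin{definition}
A run is admissible if all its steps are defined, $\gamma_k\to0$, $t_k\to\infty$, and
\be\label{summable}
\sum_k(L\sigma_kd_k-E_k)_+<\infty\quad\mbox{for every }L>0.
\ee
\end{definition}

Suppose that \eqref{summable} holds. Summing \eqref{key}, we obtain for $(u,v)\in\gra T$ and $k\le l$ that
\be\label{star}
\Phi_u(\zeta^l)-\Phi_u(\zeta^k)+\sum_{j=k}^{l-1}\sigma_j\ip v{z^j-u}\le r_k,\qquad r_k:=\sum_{j\ge k}(L\sigma_jd_j-E_j)_+ .
\ee
The numbers $r_k$ depend on $(u,v)$ and tend to zero.

\begin{lemma}\label{lem:bound}
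Suppose that \eqref{summable} holds. In cases (a) and (b) the iterates lie in a regular compact set, which is contained in $U$ in case (a). In all three cases there are $\hat u\in U$ and $c>0$ such that
\[
\Phi_{\hat u}(\zeta^k)\le c(1+t_k)\quad\mbox{and}\quad t_k\|\bar z^k\|\le c(1+t_k)\quad\mbox{for all }k\geq 1.
\]
\end{lemma}

\begin{proof}
In cases (a) and (b), apply \eqref{star} with $v=0$ and $u\in S$, where $u\in U$ in case (a). This bounds $D_h(u,z^k)$ and proves the first claim. Since the iterates are bounded, \eqref{star} for $(u_0,v_0)$ then gives the second claim with $\hat u=u_0$.

In case (c), the operator $T^{-1}$ has a nonempty bounded value at $0$, so $0\in\mathrm{int}\ran T$. Hence there are $\theta\in(0,1)$ and $\varrho>0$ such that every $p$ with $\|p\|\le\varrho$ can be written as $p=\theta v_0+(1-\theta)v$ with $(u,v)\in\gra T$. The point $u_p:=\theta u_0+(1-\theta)u$ lies in $U$. The same convex combination of the two inequalities \eqref{star} gives
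\[
\Phi_{u_p}(\zeta^k)+t_k\ip p{\bar z^k}\le c_p(1+t_k).
\]
For the first bound take $p=0$. For the second, take $p$ to be $\pm\varrho$ times a coordinate vector and use $\Phi_{u_p}\ge-h(u_p)$.
\end{proof}

\subsection{A Backtracking Rule for All Kernels}

For a general kernel, a step of prescribed size need not exist. For example, if $h(x)=-\log x$ and $B\equiv-1$, then $J^h_{\gamma B}(z)$ is undefined for $\gamma z\ge1$. We therefore use the following rule.

\medskip\noindent{\bf Backtracking rule.} Set $L_k:=1+t_k+\max_{j\le k}D_h(z^0,z^j)$. Let $\gamma_k$ be the largest of the numbers $2^{-i}/L_k$, $i=0,1,\ldots$, for which the step from $z^k$ is defined and
\be\label{test}
L_k\sigma_kd_k-E_k\le\sigma_k/L_k^2 .
\ee

The analysis rests on the next lemma, which is proved in Appendix \ref{app:steps}.

\begin{lemma}\label{lem:short}
Let $K\subset U$ be compact and let $\delta>0$. There are $\bar\gamma,c>0$ such that every step from $z\in K$ with $\gamma\le\bar\gamma$ is defined and satisfies
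\[
d\le1/c,\qquad E\ge-\delta\gamma,\qquad\mbox{and}\qquad E\ge c\ \mbox{ if }d\ge\delta.
\]
\end{lemma}

\begin{theorem}\label{thm:back}
For BDBM, BDRS and BPRS, the backtracking stops at every iteration and produces an admissible run.
\end{theorem}

\begin{proof}
Let $K\subset U$ be compact and $\Lambda\ge1$. Apply Lemma \ref{lem:short} with $\delta=\Lambda^{-2}/(\Lambda+1)$. If $d<\delta$, then $\Lambda\sigma d-E\le\sigma/\Lambda^2$. If $d\ge\delta$, then $\Lambda\sigma d-E\le\Lambda\sigma/c-c$, which is negative for small $\gamma$. So there is $\gamma_*>0$ such that all $\gamma\le\gamma_*$ pass the test \eqref{test} whenever $z^k\in K$ and $L_k\le\Lambda$. In particular, the backtracking stops.

Suppose that $L_k\le\Lambda$ for all $k$. Then the iterates lie in the compact set $\{D_h(z^0,\cdot)\le\Lambda\}\subset U$, so $\gamma_k\ge\min\{1/\Lambda,\gamma_*/2\}$. This forces $t_k\to\infty$, contrary to $t_k\le L_k$. Thus $L_k\uparrow\infty$ and $\gamma_k\to0$.

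Fix $L>0$. For large $k$ we have $L\le L_k$, so \eqref{test} and $\sigma_k\le2$ give
\[
(L\sigma_kd_k-E_k)_+\le\frac{\sigma_k}{(1+t_k)^2}\le\frac3{1+t_k}-\frac3{1+t_{k+1}}.
\]
This proves \eqref{summable}. Finally, if $t_k$ were bounded, then Lemma \ref{lem:bound} would confine the iterates to a compact subset of $U$, and $L_k$ would be bounded. Hence $t_k\to\infty$.
\end{proof}

For the most common kernels, Passty's step sizes can be used without backtracking. The proof of the following theorem is also in Appendix \ref{app:steps}.

\begin{theorem}\label{thm:fixed}
Let $\gamma_k>0$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. The run is admissible in each of the following cases.
\begin{enumerate}[(i)]
\item The kernel is strongly convex, and the method is BDBM, or BDRS with $B$ bounded on $U$, or BPRS with $A$ and $B$ bounded on $U$.
\item The kernel is the Boltzmann-Shannon entropy, and the method is BDBM.
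\end{enumerate}
\end{theorem}

\section{Convergence in Every Dimension}\label{sec:conv}

\subsection{The Averages}

\begin{theorem}\label{thm:erg}
For every admissible run of BDBM, BDRS or BPRS, the averages $\bar z^k$ are bounded and $\mathrm{dist}(\bar z^k,S)\to0$.
\end{theorem}

\begin{proof}
The averages are bounded by Lemma \ref{lem:bound}. Let $\bar z$ be a cluster point, let $(u,v)\in\gra T$, and let $\theta\in(0,1)$. The function $\Phi_u$ need not be bounded below, so we pass to $u_\theta:=\theta u_0+(1-\theta)u\in U$. Combining \eqref{star} for $(u_0,v_0)$ and for $(u,v)$ gives
\be\label{avg}
\theta\ip{v_0}{\bar z^k-u_0}+(1-\theta)\ip v{\bar z^k-u}\le\frac{\Phi_{u_\theta}(\zeta^0)+h(u_\theta)+O(1)}{t_k}.
\ee
Let $k\to\infty$ along the subsequence, and then let $\theta\to0$. We obtain $\ip v{\bar z-u}\le0$. By \eqref{minty}, $\bar z\in S$.
\end{proof}

\subsection{The Iterates for Convex Minimization}

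\begin{theorem}\label{thm:cvx}
Let $A=\partial f$ and $B=\partial g$ with $f$ and $g$ closed, proper and convex. In cases (a) and (b), every admissible run of BDBM, BDRS or BPRS converges to a minimizer of $f+g$ over $\Ub$.
\end{theorem}

\begin{proof}
Since $T$ is maximal monotone, it is the subdifferential of $f+g$ plus the indicator function of $\Ub$. So $S$ is the set of minimizers. Fix $u\in S\cap\dom h$, take $L$ from Lemma \ref{lem:key} for $(u,0)$, and put
\[
G_k:=f(y^k)+g(x^k)-f(u)-g(u)+Ld_k .
\]
The subgradient inequalities at $u$ and the second inequality in \eqref{mono} show that $G_k\ge0$. The subgradient inequalities at $x^k$ and $y^k$, inserted in \eqref{identity}, give
\[
\Phi_u(\zeta^{k+1})+\sigma_k(G_k+d_k)\le\Phi_u(\zeta^k)+(L+1)\sigma_kd_k-E_k .
\]
Hence $\sum\sigma_k(G_k+d_k)<\infty$. Since $t_k\to\infty$, there is a subsequence along which $G_k+d_k\to0$ and $z^k$ converges to a point $z^*$ of the regular set in Lemma \ref{lem:bound}. Lower semicontinuity of $f$ and $g$ gives $z^*\in S$.

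Along this subsequence $D_h(z^*,z^k)\to0$. By \eqref{star} for $(z^*,0)$, we have $D_h(z^*,z^l)\le D_h(z^*,z^k)+r_k$ for all $l\ge k$. So $D_h(z^*,z^l)\to0$, and \eqref{modulus} gives $z^l\to z^*$.
\end{proof}

\subsection{The Iterates for General Operators}

For general operators the iterates can rotate forever, even in the Euclidean case. Occasional restarts remove the rotation. Restarting from an average is a familiar Euclidean device; see, e.g., \cite{AHLL}. We take the average in the mirror space, as in the Bregman Mann operator of \cite{MXZ}.

\medskip\noindent{\bf Restart rule.} Put $k_0:=0$, and let $k_{j+1}$ be the first index with $t_{k_{j+1}}\ge(j+1)(1+t_{k_j})$. Let $\mathrm{av}_j$ denote the average over the epoch $k_j\le k<k_{j+1}$ with weights $\sigma_k$. When the index $k_{j+1}$ is reached, replace $z^{k_{j+1}}$ by $\nabla h^*(\mathrm{av}_j\,\zeta^k)$.

\medskip
Since $t_{k_j}\ge j!$, there are $o(\log N)$ restarts in $N$ iterations. By convexity, a restart never raises $\Phi_u$ above its maximum over the preceding epoch.

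Theorems \ref{thm:back} and \ref{thm:fixed} remain valid with restarts. In the proof of Theorem \ref{thm:back}, only the use of Lemma \ref{lem:bound} needs comment. If $t_k$ is bounded, there are finitely many restarts, and we apply the lemma after the last one. The proof of Theorem \ref{thm:fixed} covers restarts explicitly.

\begin{theorem}\label{thm:restart}
In cases (a) and (b), every admissible restarted run of BDBM, BDRS or BPRS converges to a point of $S$.
\end{theorem}

\begin{proof}
By \eqref{key} and the convexity property just stated, every $u\in S$ satisfies
\be\label{fejer}
\Phi_u(\zeta^l)\le\Phi_u(\zeta^{k_j})+r_{k_j}\qquad\mbox{for all }l\ge k_j.
\ee
As in Lemma \ref{lem:bound}, the iterates therefore lie in a regular compact set. The same two facts now give $\Phi_u(\zeta^k)\le c_u(1+t_k)$ for every $u\in\dom T$.

Let $p^j:=\mathrm{av}_j\,z^k$. We derive \eqref{avg} for the $j$-th epoch alone, using its endpoint before the restart. On the left, $\bar z^k$ becomes $p^j$. On the right, the numerator is at most a constant times $1+t_{k_j}$, and the denominator is $t_{k_{j+1}}-t_{k_j}\ge j(1+t_{k_j})$. Hence every cluster point of $(p^j)$ lies in $S$.

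Fix $u\in S\cap\dom h$. By \eqref{fejer} and $\Phi_u\ge-h(u)$, the sequence $\Phi_u(\zeta^{k_j})$ converges. Since $\zeta^{k_{j+1}}=\mathrm{av}_j\,\zeta^k$, formula \eqref{DPhi} gives
\[
\mathrm{av}_j\,D_h(z^{k_{j+1}},z^k)=\mathrm{av}_j\,\Phi_u(\zeta^k)-\Phi_u(\zeta^{k_{j+1}})\le\Phi_u(\zeta^{k_j})-\Phi_u(\zeta^{k_{j+1}})+r_{k_j}\to0 .
\]
By \eqref{modulus} and the boundedness of the iterates, $z^{k_{j+1}}-p^j\to0$. So a subsequence of $(z^{k_j})$ converges to some $z^*\in S$, and $D_h(z^*,z^{k_j})\to0$ along it. Now \eqref{fejer} with $u=z^*$ gives $D_h(z^*,z^l)\to0$. Hence $z^l\to z^*$.
\end{proof}

\begin{remark}
The domain condition for BDRS cannot be dropped from Theorem \ref{thm:cvx}. The cycles in \cite{Lemley} occur for the entropy on feasibility problems with an interior solution. The resolvents in these problems do not depend on $\gamma_k$, so no step size rule removes the cycles.
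\end{remark}

\section{Passty's Theorem for Bregman Distances}\label{sec:passty}

Theorem \ref{thm:erg} does not say that the averages converge to a single point. In this section we decide when they do. We assume case (a), and we make no restarts.

\subsection{The Limit Dynamics}

Fix an admissible run. After a translation we may assume that $0\in S\cap U$, so that $\Phi_0=h^*$. By \eqref{star}, the points $\zeta^k$ lie in a sublevel set $K^*$ of $h^*$. This is a compact convex subset of $U^*$.

Let $\zeta(\cdot)$ be the piecewise affine curve with $\zeta(t_k)=\zeta^k$, extended as a constant to $t<0$. Let $\Omega$ be the set of all locally uniform limits of shifts $\zeta(s_i+\cdot)$ with $s_i\to\infty$. This construction is standard in stochastic approximation \cite{BH}. For $\xi\in\Omega$ we write $x(t):=\nabla h^*(\xi(t))$. Let $\Omega_0$ be the union of the supports of all shift-invariant probability measures on $\Omega$. We write $\Pi_X$ for the orthogonal projection onto a subspace $X$.

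\begin{theorem}\label{thm:ham}
The curve $\zeta(\cdot)$ is uniformly continuous, so $\Omega$ is nonempty and compact. There are a subspace $X\subset\br^n$ and a skew-symmetric linear map $M:X\to X$ with the following property. For every $\xi\in\Omega_0$, the curve $x$ lies in $X$, and $\eta:=\Pi_X\xi$ satisfies
\be\label{ham}
\dot\eta=-M\nabla H(\eta),\qquad x=\nabla H(\eta),\qquad\mbox{where }H:=(h|_X)^* .
\ee
\end{theorem}

For bilinear games the Hamiltonian form of the continuous dynamics is known \cite{BP}. Here no linearity is assumed. A Euclidean analogue is the description of limit sets of contraction semigroups by Dafermos and Slemrod \cite{DS}.

\begin{proof}
\emph{Step 1: uniform continuity.} By \eqref{star}, the bounded sequence $\Phi_u(\zeta^k)$ converges for every $u\in S$. In particular $h^*(\zeta^k)$ converges. Since $d_k$ is bounded by Lemma \ref{lem:short}, inequality \eqref{key} for $(0,0)$ gives $\limsup E_k\le0$. By the same lemma, $d_k\to0$.

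So every cluster point $p$ of $(z^k)$ lies in $U$ and in the closures of $\dom A$ and $\dom B$. The half-open segment $[u_0,p)$ then lies in $U\cap\dom T$.

Suppose that $k_i\le l_i$, $k_i\to\infty$, $t_{l_i}-t_{k_i}\to0$, $z^{k_i}\to p$ and $z^{l_i}\to q$. By \eqref{star}, $D_h(u,q)\le D_h(u,p)$ for all $u\in U\cap\dom T$. Letting $u\to p$ gives $q=p$. Since $\sigma_k\to0$, it follows that $\zeta(\cdot)$ is uniformly continuous. The Arzel\`a-Ascoli theorem gives the claim about $\Omega$.

\emph{Step 2: chords.} By Step 1 there are numbers $c_0$ and $\ell(u)$ such that
\be\label{cons}
h^*(\xi(t))=c_0,\qquad\ip u{\xi(t)}=\ell(u)\qquad\mbox{for all }\xi\in\Omega,\ t\in\br,\ u\in S.
\ee
Define the \emph{chord} of $\xi\in\Omega$ over an interval $[s,t]$ to be the pair
\[
(P,Q):=\frac1{t-s}\Big(\int_s^tx(\tau)\,d\tau,\ \xi(s)-\xi(t)\Big).
\]
Passing to the limit in \eqref{star} and using \eqref{cons}, we see that every chord lies in the closed convex set
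\[
Z:=\{(P,Q)\mid\ip uQ+\ip vP\le\ip uv\mbox{ for all }(u,v)\in\gra T\}.
\]
This is a sublevel set of the Fitzpatrick function of $T$ \cite{Fitz}. It has two properties:
\be\label{Z}
(m,0)\in Z\ \Longrightarrow\ m\in S,\qquad\qquad(P,Q)\in Z\ \Longrightarrow\ \ip PQ\le0 .
\ee
The first is \eqref{minty}. For the second, suppose that $\ip PQ>0$. Then $\ip{P-u}{Q-v}\ge\ip PQ>0$ for all $(u,v)\in\gra T$. Maximality gives $(P,Q)\in\gra T$, and the choice $(u,v)=(P,Q)$ is a contradiction.

\emph{Step 3: an inequality for pairs of chords.} We claim that any two chords, possibly of different curves in $\Omega$, satisfy
\be\label{pair}
\ip P{Q'}+\ip{P'}Q\le0 .
\ee
Let $Y$ be the affine hull of $\dom T$. It is a subspace because $0\in\dom T$, and it contains every $x(t)$ by Step 1. Choose finitely many points of $\dom T$ whose convex hull contains a ball of $Y$, with center $\tilde u$ and radius $\varrho>0$. The first components of chords are uniformly bounded. So the definition of $Z$, applied at these points, gives a constant $c_1$ such that every chord satisfies
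\be\label{bv}
\ip{\tilde u}Q+\varrho\|\Pi_YQ\|\le c_1 .
\ee

Divide the interval of $(P,Q)$ into $N$ equal parts, with left endpoints $s_i$ and chords $(P_i,Q_i)$. The mean of these chords is $(P,Q)$. By \eqref{bv}, the mean of $\|\Pi_YQ_i\|$ is bounded independently of $N$. Convexity of $h^*$ and \eqref{cons} give $\ip{x(s_i)}{Q_i}\ge0$, so
\[
\ip{P_i}{Q_i}\ge-\|P_i-x(s_i)\|\,\|\Pi_YQ_i\| .
\]
Since $x$ is continuous, the mean of $\ip{P_i}{Q_i}$ is at least $-o(1)$ as $N\to\infty$.

Subdivide $(P',Q')$ in the same way. The midpoint of $(P_i,Q_i)$ and $(P'_j,Q'_j)$ lies in $Z$, so \eqref{Z} gives
\[
\ip{P_i}{Q'_j}+\ip{P'_j}{Q_i}\le-\ip{P_i}{Q_i}-\ip{P'_j}{Q'_j}.
\]
Averaging over $i$ and $j$ and letting $N\to\infty$ proves \eqref{pair}.

\emph{Step 4: equality on $\Omega_0$.} Let $\nu$ be a shift-invariant probability measure on $\Omega$, and put $m_\nu:=\int x(0)\,d\nu$. Fix an interval, and regard the chord $(P,Q)$ over it as a continuous function of $\xi$. Its $\nu$-mean is $(m_\nu,0)$. This pair lies in $Z$, so $m_\nu\in S$.

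By \eqref{cons}, $\ip{m_\nu}{Q'}=0$ for every chord $(P',Q')$. Thus the left side of \eqref{pair} is a continuous nonpositive function of $\xi$ with $\nu$-mean zero. It therefore vanishes on the support of $\nu$.

\emph{Step 5: the map $M$.} Let $\mathcal G$ be the linear span of all chords of curves in $\Omega_0$, and let $X$ be the space of first components of $\mathcal G$. By Step 4 and bilinearity, equality holds in \eqref{pair} for any two elements of $\mathcal G$. If $(0,Q)\in\mathcal G$, this gives $\Pi_XQ=0$. So the formula $MP:=\Pi_XQ$, for $(P,Q)\in\mathcal G$, defines a linear map on $X$, and this map is skew-symmetric.

Let $\xi\in\Omega_0$. Shrinking the interval of a chord shows that $x(t)\in X$. The definition of $M$ gives $\eta(s)-\eta(t)=\int_s^tMx(\tau)\,d\tau$.

Since $X$ meets $U$, the function $h|_X$ is Legendre with gradient $\Pi_X\nabla h$, and $\dom H=\Pi_XU^*$ is open in $X$ \cite[Theorems 16.3, 23.9 and 26.1]{Rock}. Hence $\eta=\nabla(h|_X)(x)$, that is, $x=\nabla H(\eta)$. This proves \eqref{ham}.
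\end{proof}

\subsection{Dimension at Most Four}

We need one fact from convex geometry \cite[Chapters 5 and 7]{Schneider}. Let $W$ and $W'$ be planar convex bodies with $C^1$ boundaries and support functions $s_W$ and $s_{W'}$. Their mixed area is
\[
V(W,W'):=\frac12\oint_{\partial W}s_{W'}(\mathbf n)\,ds,
\]
where $\mathbf n$ is the outer unit normal and $ds$ is arc length. It is symmetric in $W$ and $W'$ and nonnegative, and Minkowski's inequality states that
\be\label{mink}
V(W,W')^2\ge V(W,W)\,V(W',W').
\ee

\begin{theorem}\label{thm:four}
Let $n\le4$ and $S\cap U\ne\emptyset$. For every kernel and every admissible run of BDBM, BDRS or BPRS, the averages $\bar z^k$ converge to a point of $S$.
\end{theorem}

\begin{proof}
Let $\bar z$ be a cluster point of $(\bar z^k)$. Along a further subsequence, the measures $t_k^{-1}\int_0^{t_k}\delta_{\zeta(s+\cdot)}\,ds$ converge weakly to a shift-invariant probability measure $\nu$ on $\Omega$ (the Krylov-Bogolyubov argument). Since $\zeta^{k+1}-\zeta^k\to0$, we have $\bar z=m_\nu$. It therefore suffices to show that $m_\nu$ does not depend on $\nu$.

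Taking $\nu$-means in \eqref{ham} gives $m_\nu\in\ker M$. The rank of $M$ is even. If it is $4$, then $\ker M=\{0\}$ and we are done. So assume that $R:=\ran M$ has dimension $0$ or $2$.

The function $H$ is $C^1$ and strictly convex on its open domain, and its sublevel sets are compact because $0\in U$. For $\xi\in\Omega_0$ we have $H(\eta)=\ip\eta x-h(x)=h^*(\xi)=c_0$. By \eqref{ham}, the component $\kappa:=\Pi_{\ker M}\eta$ is constant in time. Put
\[
W_\kappa:=\{p\in R\mid H(\kappa+p)\le c_0\}.
\]
There are two possibilities.
\begin{enumerate}[(1)]
\item $W_\kappa$ is a single point. Then $x$ is constant and $\Pi_Rx=0$.
\item $W_\kappa$ is a planar convex body with $C^1$ boundary. Then $\Pi_R\eta(t)$ lies on the boundary, and $\Pi_Rx(t)\ne0$ is an outer normal there. By \eqref{ham}, this point travels around the boundary with speed $\|M\|\,\|\Pi_Rx(t)\|$. So $x$ is periodic, and $\kappa$ determines it up to a time shift.
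\end{enumerate}
In both cases $x$ has a time average $m(\kappa)\in\ker M$ that depends only on $\kappa$. The chords over long intervals tend to $(m(\kappa),0)$, so $m(\kappa)\in S$ by \eqref{Z}.

We claim that $\kappa$ is the same for all curves in $\Omega_0$. Suppose that $\xi$ and $\xi'$ have $\kappa\ne\kappa'$, and write $W=W_\kappa$ and $W'=W_{\kappa'}$. Since $m(\kappa)\in S\cap\ker M$, the conservation law \eqref{cons} gives
\be\label{orth}
\ip{m(\kappa)}{\kappa'-\kappa}=\ip{m(\kappa)}{\xi'(0)-\xi(0)}=0 .
\ee
For every $p\in W'$, strict convexity gives
\[
\ip{x(t)}{\kappa'+p-\eta(t)}<H(\kappa'+p)-H(\eta(t))\le0 .
\]
Maximizing over the compact set $W'$, we obtain
\be\label{supp}
s_{W'}(\Pi_Rx(t))-s_W(\Pi_Rx(t))+\ip{x(t)}{\kappa'-\kappa}<0 .
\ee
If $W$ is a point, this contradicts \eqref{orth}. By symmetry, $W'$ is not a point either. Now integrate \eqref{supp} over one period, using \eqref{orth} and $ds=\|M\|\,\|\Pi_Rx\|\,dt$. The result is $V(W,W')<V(W,W)$. Exchanging the two curves gives $V(W,W')<V(W',W')$. Together these contradict \eqref{mink}.

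So there is only one value of $\kappa$. By shift invariance, $m_\nu=m(\kappa)$ for every $\nu$.
\end{proof}

\subsection{A Counterexample in Dimension Five}

The example consists of two games of matching pennies. One player uses a joint distribution for both games, and each game has its own opponent. Write $z=(p_1,p_2,\rho,q_1,q_2)\in\br^5$, and for $s,s_1,s_2\in\{\pm1\}$ put
\[
\pi(s_1,s_2):=\tfrac14(1+p_1s_1+p_2s_2+\rho s_1s_2),\qquad\pi_i(s):=\tfrac12(1+q_is)\quad(i=1,2).
\]
On the polytope where these eight numbers are nonnegative, we use the entropy kernel
\be\label{kernel5}
h(z):=\sum\pi\log\pi+\sum\pi_1\log\pi_1+\sum\pi_2\log\pi_2 .
\ee
Its conjugate is
\[
h^*(\alpha_1,\alpha_2,\chi,\beta_1,\beta_2)=\log\sum_{s_1,s_2}e^{\alpha_1s_1+\alpha_2s_2+\chi s_1s_2}+\sum_{i=1}^2\log(2\cosh\beta_i).
\]
The Hessian of $h^*$ is bounded, so $h$ is strongly convex. For $\mu_1,\mu_2>0$ let
\be\label{game}
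A(z):=(\mu_1q_1,\ \mu_2q_2,\ 0,\ -\mu_1p_1,\ -\mu_2p_2),\qquad B:=0 .
\ee
The operator $A$ is linear and skew-symmetric, and $0\in S\cap U$. Since $B=0$, both BDBM and BDRS reduce to the Bregman proximal point method.

\begin{theorem}\label{thm:five}
Let $\gamma_k=(k+1)^{-2/3}$. There are $\mu_1,\mu_2>0$ and $z^0\in U$ such that the run of BDBM and BDRS for \eqref{kernel5}--\eqref{game} is admissible and $\bar z^k$ does not converge. Consequently, Theorem \ref{thm:four} fails for every $n\ge5$.
\end{theorem}

The idea is to give the two games the same limiting frequency, while the step sizes make their relative phase drift like $\log t_k$. To describe one game, define for $\upsilon=(\alpha,\beta)\in\br^2$
\[
H_0(\upsilon):=\log\cosh\alpha+\log\cosh\beta,\qquad F(\upsilon):=(-\tanh\beta,\tanh\alpha).
\]
The flow of $F$ runs around the level curves of $H_0$. On $\br^2\setminus\{0\}$ we use the smooth coordinates $(H_0,\vartheta)\in(0,\infty)\times\br/2\pi\mathbb Z$ in which $\vartheta=0$ on the positive $\alpha$-axis and the flow is $\dot\vartheta=\omega(H_0)>0$. The next lemma is proved in Appendix \ref{app:planar}.

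\begin{lemma}\label{lem:planar}
Let $\gamma_k=(k+1)^{-2/3}$. There is a nonconstant function $c:(0,\infty)\to\br$ with the following property. For every $e>0$ and $\mu=1/\omega(e)$, the recursion
\be\label{planar}
\upsilon^{k+1}=\upsilon^k+\mu\gamma_kF(\upsilon^{k+1})
\ee
has a solution with $H_0(\upsilon^k)\to e$ and $\vartheta(\upsilon^k)=t_k+c(e)\log t_k+\varphi+o(1)$ modulo $2\pi$, for some constant $\varphi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:five}]
The run is admissible by Theorem \ref{thm:fixed}(i). The iteration is $\zeta^{k+1}=\zeta^k-\gamma_kA(z^{k+1})$, so the coordinate $\chi$ never changes. We start with $\chi=0$. Then
\[
p_i=\tanh\alpha_i,\qquad q_i=\tanh\beta_i,\qquad\rho=p_1p_2,
\]
and each pair $(\alpha_i,\beta_i)$ follows \eqref{planar} with $\mu=\mu_i$.

Choose $e_1,e_2>0$ with $\Delta:=c(e_1)-c(e_2)\ne0$. Put $\mu_i=1/\omega(e_i)$ and take the solutions given by Lemma \ref{lem:planar}, with constants $\varphi_i$. Let $\Gamma_i(\vartheta)$ be the value of $\tanh\alpha$ at the point with coordinates $(e_i,\vartheta)$. Since $\gamma_k\to0$, the $\rho$-coordinate of $\bar z^k$ is
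\[
\bar\rho^k=\frac1{t_k}\int_1^{t_k}\prod_{i=1}^2\Gamma_i\big(\tau+c(e_i)\log\tau+\varphi_i\big)\,d\tau+o(1).
\]

Expand the smooth functions $\Gamma_i$ in absolutely convergent Fourier series. A term with frequencies $m_1+m_2\ne0$ has integral $O(\log t_k)$, by integration by parts. The other terms can be integrated explicitly. By dominated convergence,
\[
\bar\rho^k=\Theta(\Delta\log t_k+\varphi_1-\varphi_2)+o(1),\qquad\Theta(\psi):=\sum_{m\in\mathbb Z}\frac{\hat\Gamma_1(m)\hat\Gamma_2(-m)}{1+\mathrm im\Delta}\exp(\mathrm im\psi).
\]

The field $F$ commutes with the quarter turn, so an orbit spends a quarter of its period in each quadrant. Hence $\Gamma_i(\vartheta)$ has the sign of $\cos\vartheta$, and $\hat\Gamma_i(\pm1)\ne0$. The continuous periodic function $\Theta$ is therefore not constant. The numbers $\log t_k$ tend to infinity with increments tending to zero. So the cluster points of $\bar\rho^k$ fill the range of $\Theta$, which is an interval of positive length.

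For $n>5$, add coordinates on which $h$ is quadratic and $A$ vanishes.
\end{proof}

\section{Application to Discrete Optimal Transport}\label{sec:OT}

Let $h$ be the Boltzmann-Shannon entropy on matrices. Consider the problem
\be\label{OT}
\min_{X\ge0}\ f(X)+g(X),
\ee
where $f$ and $g$ are closed, proper and convex. BDBM reads
\be\label{OTalg}
X^k:=\argmin_X\ g(X)+\frac1{\gamma_k}D_h(X,Z^k),\qquad Z^{k+1}:=\argmin_Z\ f(Z)+\frac1{\gamma_k}D_h(Z,X^k).
\ee

\begin{corollary}
Suppose that \eqref{OT} has a solution and that $\ri\dom f\cap\ri\dom g$ contains a positive matrix. Let $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Then for every $Z^0>0$, the iterates $Z^k$ of \eqref{OTalg} converge to a solution of \eqref{OT}.
\end{corollary}

\begin{proof}
Case (b) of Assumption \ref{ass} holds. Apply Theorems \ref{thm:fixed}(ii) and \ref{thm:cvx}.
\end{proof}

For optimal transport with cost matrix $C$ and positive marginals, let $f$ be $\ip CX$ plus the indicator function of the row constraints. Let $g$ be the indicator function of the column constraints. An iteration then rescales the columns, multiplies entrywise by $e^{-\gamma_kC}$, and rescales the rows.

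Convergence of this iteration was suggested in \cite[Section 5]{MXZ} on the basis of a computation with fixed points. It is the annealed Sinkhorn algorithm, for which Chizat \cite{Chizat} proved convergence under concave schedules. The corollary extends the conclusion to nonlinear convex costs and convex side constraints. When $f$ is separable over rows and $g$ over columns, each subproblem in \eqref{OTalg} splits accordingly. Theorem \ref{thm:restart} also covers equilibrium problems in which the cost is a monotone operator that is not a gradient.

\section{Concluding Remarks}\label{sec:concl}

With diminishing step sizes, the three methods studied in \cite{MXZ} converge for general kernels and maximal monotone operators. The averages approach the solution set. In cases (a) and (b), the iterates converge for convex minimization and, after rare restarts, for all operators. For problems with an interior solution, Passty's theorem holds for all kernels exactly when $n\le4$.

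We obtain no rates, and we do not treat constant step sizes. We also leave open whether Theorem \ref{thm:four} extends to solutions on the boundary, and whether the assumption that $\dom h^*$ is open can be removed.

\appendix

\section{The Analysis of a Single Step}\label{app:steps}

We first record when a resolvent exists; see \cite{BBC} for related results. Let $\bar a\in A(u_0)$ and $z\in U$. Suppose that $\nabla h(z)-\gamma\bar a=\nabla h(z')$ for some $z'\in U$. We claim that
\be\label{exist}
J^h_{\gamma A}(z)\mbox{ exists and is unique},\qquad D_h\big(u_0,J^h_{\gamma A}(z)\big)\le D_h(u_0,z').
\ee
The operator $\partial h+\gamma A$ is maximal monotone. By Minty's theorem, for each $\varepsilon>0$ there is $p_\varepsilon\in U$ with
\[
\nabla h(z')\in\nabla h(p_\varepsilon)+\gamma(A(p_\varepsilon)-\bar a)+\varepsilon(p_\varepsilon-u_0).
\]
Monotonicity of $A$ gives $\ip{\nabla h(z')-\nabla h(p_\varepsilon)}{p_\varepsilon-u_0}\ge0$, which is the inequality
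\[
D_h(u_0,p_\varepsilon)+D_h(p_\varepsilon,z')\le D_h(u_0,z').
\]
So $p_\varepsilon$ stays in a compact subset of $U$. Since the graph of $A$ is closed, any cluster point as $\varepsilon\to0$ is a value of the resolvent and satisfies the bound. Uniqueness follows from the strict monotonicity of $\nabla h$. This proves \eqref{exist}, and the same argument applies to $B$.

It follows that, for compact $K\subset U$ and all small $\gamma$, both resolvents are defined on $K$ and map it into a compact subset of $U$ that does not depend on $\gamma$. If $U^*=\br^n$, then every step of the three methods is defined for every $\gamma>0$.

\begin{proof}[Proof of Lemma \ref{lem:short}]
All estimates are uniform in $z\in K$. Note that
\be\label{dbound}
d\le2\|x-z\|+\|y-x\| .
\ee
Also, if $p$ lies in a fixed compact subset of $U$ and $\nabla h(q)=\nabla h(p)+O(\gamma)$, then $q-p=o(1)$ and $D_h(p,q)=o(\gamma)$. This follows from \eqref{DPhi} and the uniform continuity of $\nabla h^*$ on compact sets.

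\emph{BDBM.} For small $\gamma$, the points $x$ and $y$ exist and lie in a fixed compact subset of $U$. The claims follow from \eqref{Eforms}, \eqref{modulus} and \eqref{dbound}.

\emph{BDRS.} The point $x$ lies in a fixed compact subset of $U\subset\mathrm{int}\dom B$, so $b$ is bounded. Since $\nabla h(w)=\nabla h(x)-\gamma b$, the point $w$ exists for small $\gamma$ and lies in a fixed compact subset of $U$. The same then holds for $y$. Since $\nabla h(z^+)=\nabla h(y)+\gamma b$, the point $z^+$ exists and $D_h(y,z^+)=o(\gamma)$. Thus $E=D_h(x,z)+D_h(y,x)-o(\gamma)$, and we conclude as for BDBM.

\emph{BPRS.} The points $x$, $w$ and $y$ exist as for BDRS. Now $a$ is also bounded, so $z^+$ exists and the gradients of $h$ at all five points differ by $O(\gamma)$. Hence $d=o(1)$ and $E=o(\gamma)$. For small $\gamma$ the case $d\ge\delta$ does not occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
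In both cases $U^*=\br^n$, so all steps are defined. It remains to verify \eqref{summable}.

(i) Strong convexity gives constants $c,c'>0$ with
\[
c\|p-q\|^2\le D_h(p,q)\le c'\|\nabla h(p)-\nabla h(q)\|^2 .
\]
For BDBM and BDRS, \eqref{Eforms} and \eqref{dbound} then give $E\ge cd^2/5-O(\gamma^2)$. For BPRS we have $d=O(\gamma)$ and $E=O(\gamma^2)$. In each case $(L\sigma d-E)_+=O(\gamma^2)$, wherever the step starts.

(ii) Maximizing over each coordinate of $p$ shows that, for $s\ge0$,
\[
s\|p-q\|_1-D_h(p,q)\le(e^s-1-s)\|q\|_1 .
\]
Since the step sizes are bounded, \eqref{Eforms} and \eqref{dbound} give
\be\label{entr}
L\sigma_kd_k-E_k\le c_L\gamma_k^2\big(\|z^k\|_1+\|x^k\|_1\big).
\ee
So it suffices to bound $z^k$ and $x^k$. Below, $c$ denotes constants that do not depend on $k$.

Fix $u\in S$ and $\bar b\in B(u)$, and put $V_k:=1+\max_{j\le k}D_h(u,z^j)$. The inequality $D_h(u,q/2)\ge0$ reads
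\[
\|q\|_1\le2D_h(u,q)+2\|u\|_1\log2 .
\]
Hence $\|z^k\|_1\le cV_k$. Let $z'$ have the entries $z^k_ie^{-\gamma_k\bar b_i}$. Monotonicity of $B$ gives $D_h(u,x^k)\le D_h(u,z')$, as in the proof of \eqref{exist}. Moreover,
\[
D_h(u,z')=D_h(u,z^k)+\gamma_k\ip u{\bar b}+\|z'\|_1-\|z^k\|_1\le cV_k .
\]
So $\|x^k\|_1\le cV_k$ as well.

Now \eqref{key} for $(u,0)$ and \eqref{entr} give $V_{k+1}\le(1+c\gamma_k^2)V_k$. This also holds when a restart occurs, since then $V_{k+1}=V_k$. Thus $V_k$ is bounded, and so are $z^k$ and $x^k$.
\end{proof}

\section{The Planar Recursion}\label{app:planar}

\begin{proof}[Proof of Lemma \ref{lem:planar}]
\emph{Step 1: the limit energy.} Recursion \eqref{planar} is one factor of the resolvent iteration for \eqref{game}. So $\upsilon^{k+1}$ is uniquely determined by $\upsilon^k$. Since $F$ is continuous and bounded, it depends continuously on $\upsilon^k$.

Put $G:=\frac12\ip{\nabla^2H_0\,F}F$. We have $\ip{\nabla H_0}F=0$, $\|F\|^2\le2$ and $0\prec\nabla^2H_0\preceq I$. Taylor's formula at $\upsilon^{k+1}$ therefore shows that $H_0(\upsilon^k)-H_0(\upsilon^{k+1})$ lies in $[0,\mu^2\gamma_k^2]$, and that
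\be\label{drop}
H_0(\upsilon^k)-H_0(\upsilon^{k+1})=\mu^2\gamma_k^2G(\upsilon^{k+1})+O(\gamma_k^3).
\ee
So $\lim_kH_0(\upsilon^k)$ is a uniform limit of continuous functions of $\upsilon^0$. It vanishes at $\upsilon^0=0$ and is at least $H_0(\upsilon^0)-\mu^2\sum\gamma_k^2$. By the intermediate value theorem, it equals $e$ for some $\upsilon^0$.

Fix such a point. The orbit stays in a compact subset of $\br^2\setminus\{0\}$, and $H_0(\upsilon^k)=e+O(k^{-1/3})$.

\emph{Step 2: the energy to first order.} Let $g(e')$ be the mean of $G$ with respect to $\vartheta$ on the level curve $H_0=e'$. Integrating in $\vartheta$ gives a smooth function $\Psi$ on $\br^2\setminus\{0\}$ with $\ip{\nabla\Psi}F=G-g(H_0)$. By Taylor's formula,
\[
\mu\gamma_j\big(G-g(H_0)\big)(\upsilon^{j+1})=\Psi(\upsilon^{j+1})-\Psi(\upsilon^j)+O(\gamma_j^2).
\]
Summing \eqref{drop} over $j\ge k$ now gives
\[
H_0(\upsilon^k)-e=\mu^2\sum_{j\ge k}\gamma_j^2\,g\big(H_0(\upsilon^{j+1})\big)+\mu\sum_{j\ge k}\gamma_j\big(\Psi(\upsilon^{j+1})-\Psi(\upsilon^j)\big)+O(k^{-1}).
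\]
The second sum is $O(\gamma_k)$ by summation by parts. In the first sum, $g(H_0(\upsilon^{j+1}))=g(e)+O(j^{-1/3})$. Therefore
\[
H_0(\upsilon^k)=e+3\mu^2g(e)k^{-1/3}+O(k^{-2/3}).
\]

\emph{Step 3: the phase.} Lift $\vartheta(\upsilon^k)$ to real numbers $\vartheta_k$ whose increments tend to zero. Since $\mu\omega(e)=1$,
\[
\vartheta_{k+1}-\vartheta_k=\mu\gamma_k\,\omega\big(H_0(\upsilon^k)\big)+O(\gamma_k^2)=\gamma_k+\frac{3\mu^3\omega'(e)g(e)}k+O(k^{-4/3}).
\]
The error terms are summable. Also $t_k=3k^{1/3}+O(1)$, so $\log k-3\log t_k$ converges. Summing gives the stated expansion with
\[
c(e):=\frac{9\,\omega'(e)g(e)}{\omega(e)^3}=-\frac92\,g(e)\,(\omega^{-2})'(e).
\]

\emph{Step 4: $c$ is not constant.} The inequality $\frac12\tanh^2\alpha\le\log\cosh\alpha$ gives $0<G\le H_0$ away from the origin. Hence $0<g(e)\le e$. The linearization of $F$ at the origin is the quarter turn, so $\omega(e)\to1$ as $e\to0$. The speed is at most $\sqrt2$ and the lengths of the level curves tend to infinity, so $\omega(e)\to0$ as $e\to\infty$.

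If $c$ were identically zero, then $\omega$ would be constant, contrary to these two limits. If $c$ were a nonzero constant, then $(\omega^{-2})'(e)$ would have a fixed sign and modulus at least $2|c|/(9e)$. Then $\omega^{-2}$ would be unbounded as $e\to0$, which is again a contradiction.
\end{proof}

\end{document}
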